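# Lowering the leading coefficient of the perceptron learning curve by combs of patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical teacher perceptron with $N$ weights is learned from $\alpha N$ patterns, with $N\to\infty$ followed by $\alpha\to\infty$. For independent Gaussian patterns, the least mean squared error per weight behaves as $1.926/\alpha^2$. Shinzato and Kabashima found by the replica method that no eigenvalue spectrum improves this coefficient when the singular vectors of the pattern matrix are Haar distributed. We prove that it can be improved outside that ensemble. For every $\eta>0$, patterns fixed in advance attain a strictly smaller coefficient with probability at least $1-\eta$. The coefficient of the mean error is strictly lowered if three labels may be read before the other patterns are fixed. It falls to $1.75$ if a sufficiently large constant number of labels may be read first, or, with no feedback, if the patterns may carry thresholds. The mean error of fixed patterns without thresholds remains open.

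## 1. Introduction

The learning curve of the simple perceptron is one of the basic exact results in the statistical mechanics of learning [1, 2]. For independently and identically distributed (i.i.d.) Gaussian patterns, the Bayes-optimal student has asymptotic squared error $C_*/\alpha^2$ per weight, where $C_*\simeq1.926$. The corresponding generalization error is $0.442/\alpha$ [3], and the underlying replica formula has been proved [4]. Choosing each pattern in the light of earlier labels speeds up learning [5, 6]. Much less is known about what a good choice of patterns can achieve without such continual feedback.

Shinzato and Kabashima [7] studied this question for pattern matrices with Haar distributed singular vectors and an arbitrary spectrum. They concluded that i.i.d. patterns are optimal at order $\alpha^{-2}$, and that even Welch bound equality (WBE) patterns, whose spectrum is flat, gain only at the next order. Related work points the same way. The value $0.44/\alpha$ also appears for spatially correlated patterns [8]. Flatter spectra are better in the state evolution of expectation propagation for sign outputs [9]. Haar tight frames are asymptotically optimal when the student is linear in the labels [10].

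Lower bounds for arbitrary patterns establish the exponent of $\alpha$ but not the coefficient [11, 12]; see [13] for recent extensions. Hyperplane arrangements have also been optimized numerically in low dimension [14]. To our knowledge, no published design with bounded feedback has a coefficient below $C_*$.

We construct such designs and prove three statements.

1. For every $\eta>0$, fixed patterns without thresholds attain a coefficient below $C_*$ with probability at least $1-\eta$ (Theorem 1). For i.i.d. patterns this probability tends to zero.
2. If three labels are read before all other patterns are fixed, the mean error has a coefficient below $C_*$ (Theorem 2).
3. The mean error has a coefficient of at most $1.75$ if a large constant number of labels is read first, or if fixed patterns may carry thresholds (Theorem 3).

Several ingredients are borrowed. Quantized frames with erasures were studied in [15], the advantage of Haar-like frames under erasures in [16], and the rejection of saturated measurements in [17]. Exchanging a threshold for an extra coordinate is a standard device [18]. Theorems 1 and 2 use a result of Celentano, Montanari and Wu [19]. Our contribution is to show that suitably placed families of parallel hyperplanes beat random hyperplanes even when every member of a family is counted as one pattern.

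Section 2 specifies the model and the patterns. Section 3 derives the two error estimates on which the results rest. Section 4 applies them, and section 5 gives a summary and the remaining questions.

## 2. Model definition

The teacher $\vec w$ is uniform on the sphere $|\vec w|^2=N$ and labels a pattern $\vec x$ by $\mathrm{sgn}(\vec x\cdot\vec w)$. A *design of ratio $\alpha$* consists of at most $\alpha N+o(N)$ patterns, which may be random and are known to the student. The lengths of the patterns do not affect the labels, so a power constraint plays no role.

A design is *fixed* if it is independent of $\vec w$. It *uses $m$ pilot labels* if its first $m$ patterns are coordinate vectors and all the others are chosen at once after these $m$ labels have been read. Thresholds, meaning labels $\mathrm{sgn}(\vec x\cdot\vec w-b)$, are allowed only where we say so.

The error of a student $\hat w$ is
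$$\mathcal E=N^{-1}|\hat w-\vec w|^2 .$$
The least possible value of $\mathbb E\,\mathcal E$ is $1-q_w$, where $q_w$ is the teacher-student overlap of [7]. Probabilities and means are taken over both teacher and design. The generalization error is $\vartheta/\pi$, where $\vartheta$ is the angle between $\hat w$ and $\vec w$.

Projecting $\hat w$ onto the ball of radius $\sqrt N$ does not increase $\mathcal E$ and ensures $\mathcal E\le4$. Bounds that hold with probability tending to one therefore also bound the mean. Without thresholds we may take $\vec w$ to be standard Gaussian in the proofs, because the labels depend only on its direction and $|\vec w|^2/N\to1$.

Let $Z$ be a standard normal variable with density $\phi$. We write $H(t)=\Pr(Z>t)$, $Q(x)=\Pr(|Z|<x)$, and
$$J(t)=\frac{\phi(t)^2}{H(t)H(-t)},\qquad k=\frac1{\sqrt{2\pi}}\int_{\mathbb R}J(t)\,dt,\qquad C_*=\frac1{k^2}\simeq1.926 .\tag{1}$$
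This is the coefficient obtained in section 4.2 of [7].

Our designs set aside a few weights to supply a scale. Split $\vec w=(\vec w',\vec w'')$, where $\vec w'\in\mathbb R^d$ and $d/N\to1$, and define $\vec r$ as follows.

- For a fixed design, $\vec w''$ is a single weight and $\vec r=1$.
- With $m$ pilot labels, $\vec w''$ consists of the $m$ weights whose signs have been read, and $\vec r=\sqrt{\pi/2}\;\mathrm{sgn}(\vec w'')/m$.

The scale $R=|\vec r\cdot\vec w''|$ is independent of $\vec w'$. In the two cases it is distributed as
$$|Z|\qquad\text{and}\qquad\sqrt{\pi/2}\;\frac{|Z_1|+\dots+|Z_m|}{m},\tag{2}$$
respectively, where the $Z_i$ are independent copies of $Z$.

Given $\delta>0$ and an integer $K\ge3$, let $b_1<\dots<b_K$ run from $-\delta$ to $\delta$ with spacing $s=2\delta/(K-1)$. The *comb* along $\vec a\in\mathbb R^d$ is the set of $K$ patterns
$$(\vec a,\,-b_l\vec r),\qquad l=1,\dots,K .\tag{3}$$
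The set $\{b_l\}$ is symmetric. Hence the number $V$ of positive labels in a comb equals the number of points $Rb_l$ below $\vec a\cdot\vec w'$. A comb thus acts as a uniform quantizer with step $Rs$ that saturates outside $[-\delta R,\delta R]$. When thresholds are allowed, the same quantizer is available with $\vec w'=\vec w$ and $R=1$.

## 3. Analytical scheme

### 3.1. Combs on a tight frame

We first compute the error of a design that is decoded by least squares. Fix $L>1$ and put $n=\lceil Ld\rceil$. Let $A=\sqrt L\,O$, where $O$ is a Haar distributed $n\times d$ matrix with orthonormal columns. Place a comb along each row $\vec a_\mu$ of $A$, so that $\alpha=KL$.

Since $\sum_lb_l=0$, the correlation matrix $X^{\rm T}X$ of the patterns is block diagonal, and its block on $\vec w'$ is $\alpha I_d$. The limiting eigenvalue distribution is therefore that of WBE patterns.

The student keeps the set $S=\{\mu:0<V_\mu<K\}$ of unsaturated combs and forms the midpoints $c_\mu=(b_{V_\mu}+b_{V_\mu+1})/2$. It minimizes
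$$\sum_{\mu\in S}(c_\mu-\vec a_\mu\cdot\vec v)^2\tag{4}$$
over $\vec v\in\mathbb R^d$ and returns $(\vec v,0)$, rescaled to length $\sqrt N$. It does not need to know $R$.

Condition on $\vec w''$, and suppose that $\delta R\to x$ with $LQ(x)>1$. Until further notice $K$ is fixed, and limits are in probability as $N\to\infty$.

The vector $\vec z=A\vec w'$ has a uniform direction and $|\vec z|^2/n\to1$, so its empirical distribution tends to that of $Z$. In particular $M=|S|$ satisfies $M/d\to LQ(x)$. For $\mu\in S$ let $\xi_\mu=Rc_\mu-z_\mu$ be the rounding error. Let $\xi(Z)$ be the rounding error of $Z$ in the limiting quantizer, and define
$$\gamma=\frac{\mathbb E[Z\xi(Z)\mid|Z|<x]}{\mathbb E[Z^2\mid|Z|<x]},\qquad\tau^2=\mathbb E[(\xi(Z)-\gamma Z)^2\mid|Z|<x].$$
Then $\vec\zeta=\vec\xi-\gamma\vec z_S$ satisfies
$$|\vec\zeta|^2/M\to\tau^2,\qquad\vec z_S\cdot\vec\zeta=o(n).\tag{5}$$

Given $\vec z$, the range of $A$ is uniform among the $d$-dimensional subspaces containing $\vec z$. We may represent it as the span of $\vec z$ and the columns of an independent $n\times(d-1)$ standard Gaussian matrix $W$. The fitted vector $\hat z=RA\vec v$ is the element of this subspace whose restriction to $S$ is closest to $\vec z_S+\vec\xi$. Consequently
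$$\hat z=(1+t)\vec z+W\vec g,\qquad(t,\vec g)=\arg\min|\vec\xi-t\vec z_S-W_S\vec g|^2 .\tag{6}$$

We use two standard facts.

- If $B$ is an orthogonally invariant random symmetric $M\times M$ matrix of bounded norm, independent of $\vec f_1,\vec f_2$, then $\vec f_1^{\rm T}B\vec f_2=M^{-1}(\mathrm{tr}B)\,\vec f_1\cdot\vec f_2+o(|\vec f_1||\vec f_2|)$.
- Since $M/d\to LQ(x)>1$, the singular values of $W_S/\sqrt d$ stay bounded away from zero and infinity, and $\mathrm{tr}(W_S^{\rm T}W_S)^{-1}\to1/(LQ(x)-1)$ [20].

Let $\Pi$ be the orthogonal projection onto the range of $W_S$, and let $W_S^+$ be the pseudo-inverse. Eliminating $\vec g$ from (6) and using the first fact gives
$$t=\frac{\vec z_S^{\rm T}(I-\Pi)\vec\xi}{\vec z_S^{\rm T}(I-\Pi)\vec z_S}\to\gamma .$$
It follows that $|\vec g-W_S^+\vec\zeta|\to0$. Applying the first fact to $\Pi$ and to $d\,(W_S^+)^{\rm T}W_S^+$, and using (5), we obtain
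$$\frac{|W_S\vec g|^2}{n}\to\frac{\tau^2}L,\qquad\vec z_S\cdot W_S\vec g=o(n),\qquad|\vec g|^2\to\frac{\tau^2}{LQ(x)-1}.$$

The rows of $W$ outside $S$ are independent of $\vec g$. Given $\vec z$ and $\vec g$, the remaining $n-M$ entries of $W\vec g$ are therefore independent centred Gaussians of variance $|\vec g|^2$. Thus $\vec z\cdot W\vec g=o(n)$ and
$$\frac{|W\vec g|^2}n\to\tau^2\left[\frac1L+\frac{1-Q(x)}{LQ(x)-1}\right]=\frac{\tau^2(L-1)}{L(LQ(x)-1)} .$$
The map $A$ preserves angles, and $\vec w''$ is negligible in norm. Hence
$$\tan^2\vartheta\to\frac{\tau^2(L-1)}{(1+\gamma)^2L(LQ(x)-1)} .\tag{7}$$

Now let $K\to\infty$. The Gaussian density becomes constant across each cell. Conditionally on $|Z|<x$, the variable $K\xi(Z)$ therefore becomes uniform on $[-x,x]$ and independent of $Z$. This gives $K\gamma\to0$ and $K^2\tau^2\to x^2/3$, uniformly for $x$ in compact subsets of $(0,\infty)$. Since $\mathcal E=2(1-\cos\vartheta)$, we have proved the following.

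**Proposition 1.** *Suppose that $\delta R\to x$ and $LQ(x)>1$. As $N\to\infty$, the quantity $\alpha^2\mathcal E$ for the student (4) converges in probability to a constant. As $K\to\infty$, this constant tends to*
$$C_L(x)=\frac{x^2L(L-1)}{3\,(LQ(x)-1)},\tag{8}$$
*uniformly on compact sets of such $x$.*

### 3.2. Combs mixed with random patterns

Formula (8) is small only for a narrow range of $R$. We next analyze a design that tolerates a wide range. It has one comb along each coordinate axis of $\mathbb R^d$, together with $\lfloor\beta d\rfloor$ i.i.d. Gaussian patterns supported on $\vec w'$. Its ratio is $\alpha=K+\beta$. In this subsection $R$ is a known constant.

The part of the variance of $Z$ explained by $\mathrm{sgn}(Z-t)$ is exactly $J(t)$. The function $J$ is even and is $O(e^{-t^2/4})$. It also decreases in $|t|$. Indeed, $\lambda=\phi/H$ satisfies $\lambda'(t)=1-\mathrm{Var}(Z\mid Z>t)\le1$, so that
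$$(\log J)'(t)=\lambda(t)-\lambda(-t)-2t\le0\qquad(t\ge0).$$
It follows that
$$j(v)=\mathbb E\,J\Big(\sqrt{(1-v)/v}\;Z\Big),\qquad0<v\le1,\tag{9}$$
is positive and nondecreasing. A change of variable gives $j(v)/\sqrt v\to k$ as $v\to0$.

We use the following special case of Theorem 1 of [19], written in our normalization.

> Let $(w_i,V_i)$, $i\le d$, be independent copies of $(Z,V)$, with $V$ bounded. Let $G$ be an independent $\lfloor\beta d\rfloor\times d$ standard Gaussian matrix. The student sees $G$, $\mathrm{sgn}(G\vec w)$ and $\vec V$. Let $e(t)$ be the least mean squared error in estimating $Z$ from $V$ and $\sqrt t\,Z+Z'$, where $Z'$ is an independent standard normal variable. Put
> $$t_0=0,\qquad\Delta_i=e(t_i),\qquad t_{i+1}=\beta j(\Delta_i)/\Delta_i .\tag{10}$$
> For every $i$ and $\epsilon>0$ there is a first-order method whose squared error per component converges in probability to a constant not exceeding $\Delta_i+\epsilon$.

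A first-order method performs a fixed number of multiplications by $G/\sqrt d$ and its transpose. Between them it applies fixed componentwise Lipschitz functions to the iterates, the labels and $\vec V$.

In our design, $V$ identifies an interval that contains $Z$. We claim that for $t>0$ and $D\le1$,
$$e(t)\le D\ \text{ and }\ \beta j(D)>t\,e(t)\quad\Longrightarrow\quad\Delta_i\le D\ \text{ for some }i .\tag{11}$$

To see this, let $\Sigma$ be the posterior variance of $Z$ in the definition of $e(t)$. The posterior is a Gaussian of variance $1/(1+t)$ restricted to an interval, so $\Sigma\le1/(1+t)$. The identity $e'(t)=-\mathbb E\,\Sigma^2$ of [21], applied conditionally on $V$, gives
$$(t\,e(t))'=\mathbb E[\Sigma(1-t\Sigma)]\ge0 .$$
Suppose that $\Delta_i>D$ for all $i$. Then $t_i<t$ for all $i$, because $e$ is nonincreasing. On the other hand $t_1>0$, and for $i\ge1$
$$\frac{t_{i+1}}{t_i}=\frac{\beta j(\Delta_i)}{t_i\,e(t_i)}\ge\frac{\beta j(D)}{t\,e(t)}>1 .$$
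This forces $t_i\to\infty$, a contradiction, and proves (11).

Next we bound $e(t)$. Put $v=1/(1+t)$. Given the Gaussian observation alone, $Z$ is normal with variance $v$ and with a mean $\bar Z$ distributed as $N(0,1-v)$. The value of $V$ reveals on which side of the grid point nearest to $\bar Z$ the variable $Z$ lies. Using only this information gives
$$e(t)\le v\left[1-\mathbb E\,J\Big(v^{-1/2}\min_l|\bar Z-Rb_l|\Big)\right].\tag{12}$$

Fix $\delta$ and a second parameter $u>0$, and choose
$$\beta=\frac1{kus},\qquad h=2k\delta u .\tag{13}$$
As $K\to\infty$, we have $\alpha/\beta\to1+h$. Define the efficiency of a comb by
$$\theta(R)=\frac{\sqrt{2\pi}\,Q(\delta R)}{2\delta R}\cdot\frac{\int_{|y|<R/(2u)}J(y)\,dy}{\int_{\mathbb R}J(y)\,dy}\ \in(0,1).\tag{14}$$
Let $\omega=\omega(R)\in(0,1)$ solve $\omega^2=1-\omega h\theta(R)$, and take $v=(\omega us)^2$ in (12).

As $K\to\infty$, the variable $\bar Z$ falls in $[-\delta R,\delta R]$ with probability tending to $Q(\delta R)$. Its position within a cell of length $Rs$ becomes uniform. The expectation in (12) is therefore at least
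$$Q(\delta R)\,\frac{\omega u}R\int_{|y|<R/(2\omega u)}J(y)\,dy-o(1)\ \ge\ \omega h\theta(R)-o(1).$$
Hence $e(t)\le v(\omega^2+o(1))$ and $t\,e(t)\le\omega^2+o(1)$. These estimates are uniform for $R$ in any compact interval $I\subset(0,\infty)$.

For $\epsilon>0$ put $D=(1+\epsilon)v\omega^2$. Then $\beta j(D)\to\sqrt{1+\epsilon}\;\omega^2$, so both hypotheses of (11) hold for all large $K$ and all $R\in I$. Moreover,
$$\alpha^2D\to(1+\epsilon)\,C_*\Psi(R),\qquad\Psi(R)=(1+h)^2\omega(R)^4 .\tag{15}$$
Thus, for large $K$, each $R\in I$ admits a first-order method with limiting error strictly below $(1+2\epsilon)C_*\Psi(R)/\alpha^2$.

The student may also ignore the combs. In that case $e(t)=v$, and the same argument with $\omega=1$ gives the bound with $(1+h)^2$ in place of $\Psi(R)$, whatever the value of $R$.

### 3.3. Removing knowledge of the scale

Fix $K$ as above. The fraction of unsaturated combs converges to $Q(\delta R)$, which gives a consistent estimate $\hat R$ of $R$.

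Consider the method chosen for some $R_0\in I$, and run it when the true scale is $R$. For the same $\vec w'$ and $G$, only its input $\vec V$ changes. The quantity $d^{-1}|\vec V(R)-\vec V(R_0)|^2$ converges to a number that tends to zero as $R\to R_0$. The output is Lipschitz in $\vec V$, with a constant independent of $d$, on the event $\|G\|\le(2+\sqrt\beta)\sqrt d$. This event has probability tending to one.

Since $\Psi$ is continuous, the method chosen for $R_0$ satisfies the required strict bound for every $R$ in an open interval around $R_0$. Finitely many such intervals cover $I$. By compactness, there is $\epsilon'>0$ such that the $\epsilon'$-neighbourhood of each point of $I$ lies in one of them.

If $\hat R\in I$, the student uses a method whose interval contains the $\epsilon'$-neighbourhood of $\hat R$. Otherwise it ignores the combs. The laws in (2) give zero probability to the endpoints of $I$, so we obtain the following.

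**Proposition 2.** *Consider the design of section 3.2, either fixed or with a constant number of pilot labels. Fix $\delta,u,\epsilon>0$ and a compact interval $I\subset(0,\infty)$. For all large $K$ there is a student, not knowing $R$, such that with probability tending to one as $N\to\infty$,*
$$\frac{\alpha^2\mathcal E}{C_*}\le(1+2\epsilon)\times\begin{cases}\Psi(R),&R\in I,\\(1+h)^2,&R\notin I.\end{cases}\tag{16}$$

To apply this, we need the behaviour of $\Psi$ for small $h$. Since $\omega=\exp[-\mathrm{arsinh}(h\theta/2)]$,
$$\log\Psi=2h(1-\theta)-h^2+O(h^3)$$
uniformly in $\theta\in[0,1]$. For small $h$ it follows that
$$\Psi(R)\le1-\tfrac12h^2+3h\,(1-\theta(R)).\tag{17}$$
The inequality $e^{-y^2/2}\ge1-y^2/2$ and the decay of $J$ give, with an absolute constant $C$,
$$1-\theta(R)\le\tfrac16\delta^2R^2+C\,e^{-R^2/(16u^2)} .\tag{18}$$

The terms have a simple meaning. The gain of order $h^2$ arises because two comb hyperplanes are either orthogonal or parallel and well separated, so they hardly duplicate each other's information. The first loss in (18) comes from hyperplanes far from the origin. The second comes from teachers for which $R$ is so small that the hyperplanes of a comb crowd together.

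## 4. Examples

In both designs, the ratios $\alpha$ belonging to consecutive values of $K$ have a quotient tending to one. A strict bound on the limit of $\alpha^2\mathcal E$ as $K\to\infty$ therefore extends to all large $\alpha$.

### 4.1. The benchmark of i.i.d. patterns

Without combs, the fixed point of (10) is $\Delta=1-q$, where $q$ is the unique solution of $q=\alpha j(1-q)$. This gives $1-q\sim C_*/\alpha^2$. Barbier *et al* [4] proved that $1-q$ is the limiting least mean error. They also proved that the absolute overlap of two posterior samples converges in probability to $q$.

It follows that no student can do better on a non-vanishing fraction of teachers. Suppose that $\Pr(\mathcal E\le D)\ge\eta>0$ along a sequence of sizes $N$. By Jensen's inequality, $\ell$ independent posterior samples all lie within distance $\sqrt{ND}$ of $\hat w$ with probability at least $\eta^\ell$. Their pairwise squared distances are at least $2N(1-q)-o(N)$. Their mean squared distance from any point is then at least $(1-1/\ell)(1-q)N-o(N)$. As $\ell$ is arbitrary, $D\ge1-q$.

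Thus, for i.i.d. patterns, every $c>0$, all large $\alpha$ and every student,
$$\lim_{N\to\infty}\Pr\big(\mathcal E\le(1-c)\,C_*/\alpha^2\big)=0 .\tag{19}$$

### 4.2. Patterns fixed in advance

Use the fixed version of the design of section 3.2, in which $R$ is distributed as $|Z|$. Given $\eta>0$, choose a compact interval $I\subset(0,\infty)$ with $\Pr(R\in I)\ge1-\eta$. Set
$$\delta=u^{3/2},\qquad\text{so that}\qquad h=2ku^{5/2}.\tag{20}$$
By (18), $1-\theta(R)=O(u^3)=o(h)$ uniformly on $I$ as $u\to0$. For small $u$, inequality (17) then gives $\Psi\le1-h^2/4$ on $I$. Proposition 2 with sufficiently small $\epsilon$ yields the first result.

**Theorem 1.** *For every $\eta>0$ there are $c>0$ and $\alpha_0$ with the following property. For each $\alpha\ge\alpha_0$ there are a fixed design of ratio $\alpha$, without thresholds, and a student such that*
$$\liminf_{N\to\infty}\Pr\big(\mathcal E\le(1-c)\,C_*/\alpha^2\big)\ge1-\eta .\tag{21}$$

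This should be compared with (19). The exceptional teachers are those whose single reference weight is unusually small or large.

The gain $c$ depends on $\eta$, but a gain that vanishes arbitrarily slowly is available with probability tending to one. Let $f(\alpha)\to0$ be any positive function, and let $c_i$ belong to $\eta=1/i$. Choose $\alpha_i\uparrow\infty$ so that the $i$-th design is available and $f(\alpha)\le c_i$ for $\alpha\ge\alpha_i$. Using that design on $[\alpha_i,\alpha_{i+1})$ gives
$$\lim_{\alpha\to\infty}\liminf_{N\to\infty}\Pr\big(\mathcal E\le(1-f(\alpha))\,C_*/\alpha^2\big)=1 .\tag{22}$$
For $f=1/\log\alpha$, say, this improvement exceeds any correction of order $\alpha^{-3}$, which is all that a change of spectrum provides in [7].

### 4.3. Three pilot labels

Theorem 1 does not give an improvement of the mean. The variable $|Z|$ has positive density at zero, so the last term of (18) has a mean of order $u$, which is much larger than $h$.

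Three pilot labels remove this obstacle. By (2), $R$ is then a multiple of a sum of three independent nonnegative variables with bounded densities. Its density is at most a constant times $R^2$, and its second moment is finite. With the choice (20), inequality (18) gives
$$\mathbb E[1-\theta(R)]=O(\delta^2)+O\Big(\int_0^\infty y^2e^{-y^2/(16u^2)}dy\Big)=O(u^3)=o(h).$$
Hence $\mathbb E\,\Psi(R)\le1-h^2/4$ for small $u$. Averaging (16), we find
$$\limsup_{N\to\infty}\frac{\alpha^2\,\mathbb E\,\mathcal E}{C_*}\le(1+2\epsilon)\Big[1-\tfrac14h^2+(1+h)^2\Pr(R\notin I)\Big].$$
The right side is below one when $I$ is large and $\epsilon$ is small.

**Theorem 2.** *There is $c>0$ such that, for all large $\alpha$, some design of ratio $\alpha$ with three pilot labels and no thresholds satisfies*
$$\limsup_{N\to\infty}\,(1-q_w)\le(1-c)\,C_*/\alpha^2 .\tag{23}$$

### 4.4. The coefficient 1.75

The gains in Theorems 1 and 2 are small. A larger one follows from Proposition 1 when $R$ is close to a known value. Take $L=7/3$ and $\delta=1$. Since $Q(1)=0.682689\ldots$, formula (8) gives
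$$C_{7/3}(1)=\frac{28}{63\,Q(1)-27}=1.7489\ldots\tag{24}$$
With thresholds we have $R=1$, and Proposition 1 applies directly, since its proof needs only $|\vec w'|^2/d\to1$. It also applies without thresholds if $m\to\infty$ and $m=o(N)$, because then $R\to1$ in probability.

For constant $m$ we must allow for the rare event that $R$ is far from one. Add $\epsilon KLN$ i.i.d. Gaussian patterns supported on $\vec w'$, so that $\alpha=(1+\epsilon)KL$. The student estimates $R$ consistently by $Q^{-1}(|S|/n)$. If this estimate lies in $[1-\epsilon,1+\epsilon]$, it uses (4). Otherwise it uses the posterior mean given the additional patterns alone.

The error of this second estimator is independent of $R$. By section 4.1 its limiting mean is $(C_*+o(1))/(\epsilon KL)^2$. For small $\epsilon$ we conclude that
$$\limsup_{K\to\infty}\limsup_{N\to\infty}\alpha^2\,\mathbb E\,\mathcal E\le(1+\epsilon)^2\Big[\max_{|x-1|\le\epsilon}C_{7/3}(x)+\frac{C_*}{\epsilon^2}\Pr(|R-1|>\epsilon)\Big].$$
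Chebyshev's inequality bounds the probability by $(\pi/2-1)/(m\epsilon^2)$. Choosing first $\epsilon$ small and then $m$ large makes the right side less than $1.75$.

**Theorem 3.** *For all large $\alpha$ there is a design of ratio $\alpha$ with*
$$\limsup_{N\to\infty}\,(1-q_w)\le1.75/\alpha^2\tag{25}$$
*in each of the following settings:*

*(a) fixed patterns with thresholds;*

*(b) no thresholds and $m(N)$ pilot labels, for any $m(N)\to\infty$ with $m(N)=o(N)$;*

*(c) no thresholds and $m_0$ pilot labels, where $m_0$ is a constant independent of $N$ and $\alpha$.*

*In (a) and (b), the limiting eigenvalue distribution of $X^{\rm T}X$ is a point mass, and the bound is attained by least squares.*

We add three comments.

First, in (a) and (b) the generalization error is asymptotically $0.421/\alpha$, against $0.442/\alpha$ for the Bayes-optimal student with i.i.d. patterns. For the same flat spectrum, the formula of [7] gives $C_*$. There is no contradiction, because the singular vectors of a comb design are not Haar distributed. The example shows that this assumption matters already at leading order.

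Second, neither combs nor orthogonality explain (24) alone. If the rows of $A$ are i.i.d. Gaussian, the least-squares error is governed by $|\vec g|^2$ in section 3.1. The coefficient becomes
$$\frac{x^2L^2}{3(LQ(x)-1)}\ge\frac{4x^2}{3Q(x)^2}\ge\frac{2\pi}3>C_* .$$
A single orthonormal basis with the best scalar quantizer on each axis gives the Panter–Dite coefficient $\sqrt3\pi/2\simeq2.72$ [22].

Third, the frame design gives an explicit gain even with no thresholds and no feedback, for part of the teachers. Its coefficient is then $C_{7/3}(|Z|)$ whenever $7Q(|Z|)>3$. The sublevel sets of $C_{7/3}$ are intervals because $Q$ is concave, and its values at $0.82$ and $1.2$ are both below $1.88$. The coefficient is therefore below $1.88$ with probability at least $Q(1.2)-Q(0.82)>0.18$.

## 5. Summary

We have shown that the coefficient $1.926$ of the perceptron learning curve can be lowered by combs of patterns that take their scale from a few weights of the teacher. Fixed patterns lower it with probability arbitrarily close to one. Three pilot labels lower it in the mean. A sufficiently large constant number of pilot labels, or the use of thresholds, brings it down to $1.75$.

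We have not determined whether the *mean* error can be lowered at leading order by fixed patterns without thresholds. Our estimate fails there because a fixed linear form in the weights is too often close to zero. The best coefficient with thresholds is also undetermined, and we do not claim that (24) is optimal. Unequal spacings and nonlinear students are natural candidates for improving it.

## References

[1] Engel A and Van den Broeck C 2001 *Statistical Mechanics of Learning* (Cambridge: Cambridge University Press)

[2] Györgyi G and Tishby N 1990 *Neural Networks and Spin Glasses* ed Theumann W K and Köberle R (Singapore: World Scientific) p 3

[3] Opper M and Haussler D 1991 *Phys. Rev. Lett.* **66** 2677

[4] Barbier J, Krzakala F, Macris N, Miolane L and Zdeborová L 2019 *Proc. Natl Acad. Sci. USA* **116** 5451 (arXiv:1708.03395)

[5] Kinzel W and Ruján P 1990 *Europhys. Lett.* **13** 473

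[6] Seung H S, Opper M and Sompolinsky H 1992 *Proc. 5th Workshop on Computational Learning Theory* p 287

[7] Shinzato T and Kabashima Y 2008 Learning of correlated patterns by simple perceptrons, arXiv:0809.1978

[8] Dirscherl G, Schottky B and Krey U 1998 Generalizing with perceptrons in case of structured phase- and pattern-spaces, arXiv:cond-mat/9801200

[9] Ma J, Xu J and Maleki A 2021 Towards designing optimal sensing matrices for generalized linear inverse problems, arXiv:2111.03237

[10] Shevchenko A, Kögler K, Hassani H and Mondelli M 2022 Fundamental limits of two-layer autoencoders, and achieving them with gradient methods, arXiv:2212.13468

[11] Thao N T and Vetterli M 1996 *IEEE Trans. Inf. Theory* **42** 469

[12] Jacques L, Laska J N, Boufounos P T and Baraniuk R G 2013 *IEEE Trans. Inf. Theory* **59** 2082

[13] Chen J, Mazumdar A and Yuan M 2026 Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals, arXiv:2607.06750

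[14] Chataignon J and Rini S 2021 Comparison-limited vector quantization, arXiv:2105.14464

[15] Goyal V K, Kovačević J and Kelner J A 2001 *Appl. Comput. Harmon. Anal.* **10** 203

[16] Haikin M, Zamir R and Gavish M 2017 *Proc. Natl Acad. Sci. USA* **114** E5024

[17] Laska J N, Boufounos P T, Davenport M A and Baraniuk R G 2011 *Appl. Comput. Harmon. Anal.* **31** 429

[18] Knudson K, Saab R and Ward R 2016 *IEEE Trans. Inf. Theory* **62** 2748

[19] Celentano M, Montanari A and Wu Y 2020 The estimation error of general first order methods, *Proc. 33rd Conference on Learning Theory* (arXiv:2002.12903)

[20] Bai Z and Silverstein J W 2010 *Spectral Analysis of Large Dimensional Random Matrices* 2nd edn (New York: Springer)

[21] Guo D, Wu Y, Shamai S and Verdú S 2011 *IEEE Trans. Inf. Theory* **57** 2371

[22] Panter P F and Dite W 1951 *Proc. IRE* **39** 44
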